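# Lower Bounds for Compactification of Extensive Game Structures

Claude

*Autonomous unpublished manuscript*

**Abstract** We establish limits on two uses of Coalescing and Interchange/Simultanizing proposed by Liu [10], for finite structures with perfect recall and no chance moves. With three players, it is PSPACE-complete to decide whether two behaviorally equivalent structures can be transformed into each other while the ordering of information sets stays unambiguous. With $n$ information sets, the shortest such transformation can take $2^{\Omega(n)}$ steps. For other pairs of structures, every transformation must make $\Omega(n^2)$ pairs of information sets ambiguous at once. With two players and $N$ strategies, for each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to tell whether monotonic compactifications let backward dominance eliminate all but $N^\varepsilon$ strategies, or no sequence of transformations lets it eliminate more than $N^\varepsilon$.

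## 1 Introduction

Backward induction treats earlier and later moves differently, so its generalizations depend on the order in which a game tree lists the moves. Perea's *backward dominance procedure* (BD) [11] is a leading case. Two trees with the same map from plans of action to outcomes, called *behaviorally equivalent*, may leave different strategies standing under BD.

Battigalli et al. [1] show that two transformations, *Coalescing* and *Interchange/Simultanizing* (IS), generate behavioral equivalence. Liu [10] asks how they can be used in the service of BD. We study how far her two answers can be improved.

The first concerns the *unambiguous ordering* property (UO), under which BD is defined: no two information sets each precede the other. Theorem 1 of [10] asserts that equivalent structures with UO are joined by a sequence of transformations that keeps UO at every step. We show that this fails with three players, and we rule out three natural repairs.

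- One could add further transformations. By our Theorem 1, some of them would have to reverse a constant fraction of all pairs of information sets in a single step.
- One could tolerate a few violations of UO along the way. By the same theorem, a constant fraction of all pairs may have to violate UO at the same time.
- One could characterize the pairs of structures that are joined. By our Theorem 2, recognizing them is PSPACE-complete, and the shortest sequence may be exponentially long.

With two players, none of these obstructions arises.

The second concerns the strength of BD. Liu identifies *complete immediate compactification opportunities* (complete ICOs), whose use can only enlarge the set of eliminated strategies. The result depends on the order in which they are used. She proposes working from the leaves to the root as a benchmark, called *backward compactification*, and asks for more permissive conditions than complete ICOs.

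Our Theorem 3 shows that, unless P = NP, no choice of conditions yields a polynomial-time method that comes close to the best tree, even with two players. It also gives an unconditional bound: a method that ignores payoffs must try exponentially many trees. In particular, backward compactification can eliminate at most 14 strategies in an arbitrarily large game where another complete ICO leaves at most 14.

### 1.1 The literature on transformations and their complexity

Elementary transformations go back to Thompson [12]. Elmes and Reny [5] show that, suitably modified, they connect equivalent games without passing through imperfect recall. Theorems 1 and 2 say that UO admits no comparable result for behavioral equivalence. Bonanno [2] and Battigalli et al. [1] treat structures without payoffs, as we do. Jakobsen et al. [9] study timeability, a stronger chronological condition than UO. That two-player structures without chance moves satisfy UO was observed by von Stengel and Forges [13]. Our Lemma 2 adapts their observation to simultaneous moves.

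Theorem 2 is a reduction from the connectivity problem for Boolean formulas of Gopalan et al. [7], who also give formulas with exponentially distant solutions. Sending signals by reversing edges is an idea from Hearn and Demaine [8], and our triangle constraints are not-all-equal constraints of the kind studied by Cardinal et al. [3]. Our task is to realize such constraints with three players and perfect recall, in a way that no transformation can evade.

The sensitivity of BD to transformations was noted in [11]. The switch used in Theorem 3 is adapted from the example of order dependence in [10, Section 4.3]. Gilboa et al. [6] and Conitzer and Sandholm [4] obtain hardness from the order in which weakly dominated strategies are eliminated. Here dominance is strict, and the hardness comes from the choice of the tree.

Section 2 collects definitions and two general lemmas. Section 3 treats unambiguous orderings and Section 4 treats BD. Section 5 discusses sharpness and the equal-length property.

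## 2 Preliminaries

### 2.1 Structures and orderings

We use the model of [1, 10]. A *structure* is a finite tree of histories with information sets, perfect recall and no chance moves. Several players may act at one history, and each active player has at least two actions. We write $h\preceq g$ iff the history $h$ is a prefix of $g$. Terminal histories are also called *plays*.

For a history or a set of histories $x$, let $Z(x)$ be the set of plays through $x$. If $x$ is an information set, the actions $a$ at $x$ partition $Z(x)$ into *cells* $Z(x,a)$. Perfect recall implies that no play meets an information set twice. It also implies:

**(PR)** If $x\ne y$ belong to the same player, then $Z(x)$ and $Z(y)$ are disjoint, or one of them lies in a cell of the other information set.

We write $x<y$ iff some play meets $x$ strictly before $y$. We write $x\sim y$ iff the two share a history, and $x\lesssim y$ iff $x<y$ or $x\sim y$. A pair is *entangled* iff $x<y$ and $y<x$. A structure satisfies *UO* iff it has no entangled pair.

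A *strategy* is a plan of action: it chooses only at the information sets that its own earlier choices allow. Two structures are *behaviorally equivalent* iff their maps from strategy profiles to plays agree up to renaming strategies and plays.

### 2.2 Transformations

Suppose that the owner of $y$ is inactive at $h$ and that $Z(d)=Z(h)$ for some $d\subseteq y$. The *IS* on $(h,d)$ moves the choice at $y$ back to $h$ on every play through $h$.

Suppose that $x$ and $y$ have the same owner and $Z(x,a)=Z(y)$. The *Coalescing* of $y$ into $x$ replaces the action $a$ by the actions of $y$.

In both cases $y$ is called the *mover*, and stages left without an active player are deleted. We use three facts about these operations [1, Section 3].

- **(F1)** Plays and strategies before and after are naturally identified, and each profile induces the same play.
- **(F2)** An IS keeps every information set with its cells. A Coalescing deletes $y$, replaces the cell $Z(x,a)$ by the cells of $y$, and keeps all other cells.
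- **(F3)** On each play, the order of any two information sets other than the mover is unchanged.

A *step* is an IS, a Coalescing, or the inverse of one. A *rewriting* of $G$ is a structure obtained from $G$ in finitely many steps. Payoffs, if present, are carried along. By [1, Theorem 1], a structure is behaviorally equivalent to $G$ if and only if it is isomorphic to a rewriting of $G$.

A *path* from $G$ to $G'$ is a sequence of steps from $G$ to a structure isomorphic to $G'$. It is a *UO-path* iff every structure on it satisfies UO.

An inverse Coalescing splits an information set, and the next lemma keeps track of the parts. An information set $x'$ of a rewriting of $G$ is a *piece* of an information set $x$ of $G$ iff they have the same owner and every cell of $x'$ is a union of cells of $x$.

**Lemma 1 (Persistence of information sets).** *Let $G$ admit no Coalescing. In every rewriting of $G$, each information set is a piece of an information set of $G$, and each information set $x$ of $G$ has a piece $x'$ with $Z(x')=Z(x)$. If $x$ has two actions, it has exactly one piece, which has the same cells as $x$ and is never split or coalesced.*

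*Proof.* The first two assertions hold in $G$. By (F2), only a Coalescing could destroy them. Suppose that a piece $y'$ of $y$ is coalesced into a piece $x'$ of $x$. Then $C=Z(y')$ is a cell of $x'$. So $C$ is a union of some but not all cells of $x$, and also a union of at least two cells of $y$.

Suppose that $x\neq y$. The set $Z(x)$ contains $C$, so it does not lie in a cell of $y$. By (PR), $C\subseteq Z(y)\subseteq Z(x,a)$ for some $a$. Since $C$ is a union of cells of $x$, these three sets are equal. Then $G$ admits a Coalescing, a contradiction.

Hence $x=y$. The merged set is a piece of $x$ with the same plays as $x'$, and the deleted set has $Z(y')\ne Z(y)$. Both assertions are therefore preserved.

A piece has at least two cells. If $x$ has two actions, every piece of $x$ thus has the cells of $x$, and by (PR) there is only one. We have just seen that a Coalescing involves two pieces of the same set, which gives the last claim. ∎

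We give a two-action information set the same name in all rewritings.

**Lemma 2 (Two players).** *Let $x$ and $y$ belong to different players in a two-player structure. If $x<y$, then $y\lesssim x$ fails. In particular, every two-player structure satisfies UO.*

*Proof.* Let player 1 own $x$. Suppose that $h\prec g'$ and $g\preceq h'$, with $h,h'\in x$ and $g,g'\in y$. By perfect recall, player 1 makes the same choices on the way to $h$ as on the way to $h'$, and these include her choices on the way to $g$. Likewise, player 2's choices on the way to $g$ include his choices on the way to $h$. So some profile passes through both $h$ and $g$.

If $g\preceq h$, then $g\prec g'$. If $h\prec g$, then $h\prec h'$. Either way a play meets an information set twice, a contradiction. Finally, perfect recall excludes entangled pairs with a common owner. ∎

## 3 Lower Bounds for Preserving Unambiguous Orderings

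**Theorem 1 (A quadratic barrier).** *For each $m\ge1$ there are behaviorally equivalent three-player structures $G^+$ and $G^-$, with UO and $6m+3$ information sets, such that:*

*(a) There are $6m^2$ pairs of information sets that $G^+$ and $G^-$ order oppositely. Every equivalent structure with UO orders all of them as $G^+$ does, or all of them as $G^-$ does.*

*(b) Every path from $G^+$ to $G^-$ contains a structure with at least $m^2/13$ entangled pairs.*

**Theorem 2 (Preserving UO is PSPACE-complete).**

*(a) Given two behaviorally equivalent three-player structures with UO, listed as explicit trees, it is PSPACE-complete to decide whether a UO-path joins them. This holds even if each player acts at most three times on each play.*

*(b) For each $k\geq 1$ there is such a pair, with $O(k)$ information sets and $O(k^3)$ histories, for which a UO-path exists and every UO-path has $\Omega(2^k/k)$ steps.*

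The case $m=1$ of Theorem 1 already contradicts [10, Theorem 1]. The proof there takes a chain descending under $<$ to consist of distinct information sets, but UO excludes only cycles of length two.

Both proofs use the construction in the next two subsections.

### 3.1 Triangle systems

**Definition 1 (Triangle system).** A *triangle system* consists of a finite set $V$ of vertices colored $1,2,3$ and a set of *triangles*, each containing one vertex of each color. Every vertex is either *single* or *double*. A triangle may carry one *forced arc* $u\to v$ between two of its vertices. An *edge* is a pair of vertices in a common triangle. An orientation of the edges is *admissible* iff it contains all forced arcs and makes no triangle a directed cycle.

A double vertex $v$ has two *moves*, $\underline v$ and $\overline v$. A single vertex has one move, $\underline v=\overline v$, also written $v$. These moves have actions $0,1$ and belong to the player given by the color of $v$.

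For a triangle $T$, let $P_T$ be the partial order on the moves of its vertices generated by two rules:

- $\underline v$ precedes $\overline v$ if $v$ is double;
- $\overline u$ precedes $\underline v$ if $T$ carries the forced arc $u\to v$.

A *schedule* $\lambda$ gives a linear extension $\lambda_T$ of each $P_T$, such that any two agree on their common moves.

A schedule defines a structure $G(\lambda)$. At the root the three players act simultaneously. Each chooses a vertex of her color or a number in $\{1,\dots,6|V|\}$. The game continues as follows.

1. If the choices form a triangle $T$, its moves are considered in the order $\lambda_T$. A move is made iff all its predecessors in $P_T$ were made with action $1$.
2. If one player chose a vertex $v$ and the other two chose the same number $t\le r_v$, only $\underline v$ is made. The constants $r_v$ are fixed below.
3. Otherwise the game ends.

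The histories at which a given move is made form one information set.

For a given strategy profile, the moves made and their actions do not depend on $\lambda$. Hence all the structures $G(\lambda)$ are behaviorally equivalent. They have perfect recall and $O(|V|^3)$ histories. They satisfy UO because the orders $\lambda_T$ agree.

Increasing $r_v$ increases $|Z(\underline v)|$ and changes this count for no other move. Choosing $r_v\in\{1,\dots,2|V|\}$ one vertex at a time, we can make each $|Z(\underline v)|$ differ from the count of every other move.

A vertex lies in at most $|V|^2/4$ triangles, and each triangle has at most 27 plays. So at most $7|V|^2+4|V|$ plays pass through a move, while every cell at the root has at least $36|V|^2$ plays. Thus no move can be coalesced into a root information set. Rule 2 prevents coalescing $\overline v$ into $\underline v$. Hence $G(\lambda)$ admits no Coalescing, and Lemma 1 applies.

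In any rewriting, $\underline v$ is the only information set with its number of plays. For double $v$, the move $\overline v$ is the only information set of the same player that follows $\underline v$. Consequently, *the moves can be recognized in every structure equivalent to $G(\lambda)$, and isomorphisms respect their names.*

**Lemma 3 (Forced precedence).** *Let $G'$ be behaviorally equivalent to $G(\lambda)$, and let $T$ be a triangle. Some play of $G'$ meets all moves of $T$, and meets $x$ strictly before $y$ whenever $x$ precedes $y$ in $P_T$.*

*Proof.* We may assume that $G'$ is a rewriting. Let $z$ be the play in which $T$ is chosen and all its moves take action $1$. Let $x$ precede $y$ in $P_T$. Let $z'$ be the play in which $T$ is chosen, $x$ takes action $0$, and every other move made takes action $1$.

In $G(\lambda)$, only $x$ has $z$ and $z'$ in two different cells. By Lemma 1, the history of $G'$ at which these plays part lies in $x$. The play $z$ meets $y$ and $z'$ does not, so $z$ meets $y$ after that history. ∎

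An admissible orientation $O$ orders each triangle linearly. Listing the two moves of each double vertex consecutively gives a schedule. We call its structure $G(O)$.

**Lemma 4 (Reversing an edge).** *If admissible orientations $O$ and $O'$ differ on exactly one edge, a UO-path joins $G(O)$ and $G(O')$.*

*Proof.* Let the edge be $\{u,v\}$. In each triangle containing it, $u$ and $v$ are consecutive under $O$, since otherwise the reversal would create a cycle. Moves of $u$ are incomparable in $P_T$ with moves of $v$, since two linear extensions order them oppositely.

We can therefore pass from one schedule to the other by at most four exchanges of an adjacent move of $u$ and move of $v$. Each exchange is made in all triangles containing $\{u,v\}$, so it again gives a schedule. It suffices to realize one exchange.

Let $x$ come immediately before $y$. Whether $y$ is made is settled before the turn of $x$. At each $h\in x$ after which $y$ will be made, apply the IS that moves $y$ to $h$. Do this for one $h$ at a time. Each such IS merges two consecutive stages and creates no new instance of $<$, so it preserves UO.

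In the resulting structure, $x$ and $y$ are simultaneous whenever both are made. The exchanged schedule leads to the same structure. Reversing the second sequence completes the path. ∎

Each IS in this proof goes up one stage, from histories at which only the mover is active. It is therefore *non-crossing* in the sense of [10], and Theorem 2 also holds for UO-paths restricted to non-crossing ISs.

### 3.2 Strips

**Definition 2 (Strip).** A *strip* is a sequence of vertices $w_j$, indexed by an interval of integers, in which every three consecutive vertices form a triangle $T_j=\{w_j,w_{j+1},w_{j+2}\}$. The forced arc of $T_j$ is
$$w_{j+2}\to w_j\quad(j\text{ even}),\qquad w_j\to w_{j+2}\quad(j\text{ odd}).$$
The *rung* $\rho_j$ is the edge $\{w_j,w_{j+1}\}$, written $(p,q)$ with $p$ the vertex of even index.

In an orientation, the rung $(p,q)$ is *positive* iff it is directed $p\to q$, and *negative* otherwise. In a structure, it is *on* iff $\underline p<\overline q$, and *off* iff $\overline q<\underline p$. Under UO it cannot be both on and off.

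**Lemma 5 (Propagation).**

*(a) In every structure equivalent to $G(\lambda)$, if $\rho_j$ is not off, then $\rho_{j+1}$ is on.*

*(b) An orientation of $T_j$ containing its forced arc is cyclic if and only if $\rho_j$ is positive and $\rho_{j+1}$ is negative.*

*Proof.* Consider the play given by Lemma 3 for $T_j$, and suppose that $\rho_j$ is not off. If $j$ is even, $\underline w_{j+2}$ comes strictly before $\underline w_j$, which comes no later than $\overline w_{j+1}$. If $j$ is odd, $\underline w_{j+1}$ comes no later than $\overline w_j$, which comes strictly before $\overline w_{j+2}$. This proves (a).

For (b), the only possible cycle is $w_{j+2}\to w_j\to w_{j+1}\to w_{j+2}$ for even $j$, and its reverse for odd $j$. ∎

### 3.3 The barrier

*Proof of Theorem 1.* Take six disjoint sets $W_j$, $j\in\mathbb Z_6$, each of $m$ single vertices. Color $W_j$ by $j$ modulo 3. Every triple in $W_j\times W_{j+1}\times W_{j+2}$ is a triangle, with the forced arc of Definition 2. Every sequence with $w_j\in W_j$ is then a strip.

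There are $6m^2$ rungs, in six *layers* $W_j\times W_{j+1}$, and all other edges are forced. By Lemma 5(b), making all rungs positive is admissible, and so is making all negative. Let $G^+$ and $G^-$ be the two resulting structures.

In any equivalent structure, partition the rungs into three sets:

- $U$, the rungs that are not off;
- $E$, the rungs that are both on and off;
- $D$, the rungs that are off and not on.

Rungs in $E$ are entangled pairs. By Lemma 5(a), a strip leading from a rung in $U$ to a rung in $D$ contains an intermediate rung in $E$.

Let $u_j$ and $d_j$ be the fractions of layer $j$ that lie in $U$ and $D$, and put $e=|E|/m^2$. We claim that
$$u_jd_k\le e\qquad\text{for all }j,k. \tag{1}$$
Choose $\ell\in\{2,\dots,7\}$ with $j+\ell\equiv k\pmod 6$. Draw $w_j,\dots,w_{j+\ell+1}$ independently and uniformly from their sets. The rungs $\rho_j$ and $\rho_{j+\ell}$ are independent, so with probability $u_jd_k$ the first is in $U$ and the last is in $D$. The intermediate rungs are uniform in distinct layers, so the probability that one of them is in $E$ is at most $e$. This proves (1).

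Under UO we have $e=0$, so $U$ or $D$ is empty. If $U$ is empty, all rungs are off. If $D$ is empty, no rung is off, and all are on by Lemma 5(a). This proves (a).

Along a path from $G^+$ to $G^-$, the size of $U$ goes from $6m^2$ to $0$. Each vertex lies in $2m$ rungs, so by (F3) a step changes $|U|$ by at most $2m$. At the first structure with $|U|\le 3m^2$,
$$|U|>3m^2-2m\ge m^2\qquad\text{and}\qquad |D|\ge(3-e)m^2 .$$
Hence $u_j\ge1/6$ and $d_k\ge(3-e)/6$ for some $j$ and $k$. Now (1) gives $e\ge 3/37>1/13$, which proves (b). ∎

### 3.4 The reduction

A *walk* for a Boolean formula is a sequence of satisfying assignments in which consecutive ones differ in one variable. Gopalan et al. [7] prove that it is PSPACE-complete to decide whether a walk joins two given satisfying assignments of a 3-CNF formula.

*Proof of Theorem 2.* Equivalent structures have equally many plays, and every nonterminal history has at least two immediate successors. All structures on a path thus have polynomial size, up to renaming actions. We can guess a path one structure at a time, checking each step, UO and the final isomorphism in polynomial space. By Savitch's theorem, the problem is in PSPACE.

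*The construction.* Let $\varphi$ be a 3-CNF formula with $s$ variables. We may assume that every variable occurs and that no clause contains complementary literals. Repeating literals if necessary, give each clause exactly three positions.

For each variable $\xi$, take single vertices $\xi^+$ and $\xi^-$ of colors 1 and 2. For each clause, take a triangle of new double vertices $c_1,c_2,c_3$, with $c_t$ of color $t$ and no forced arc. Colors and these indices are read modulo 3.

If position $t$ of the clause holds $\xi$ or $\neg\xi$, add a strip
$$w_0=c_t,\quad w_1=c_{t+1},\quad w_2,\dots,w_{L-1},\quad w_L=\xi^+,\quad w_{L+1}=\xi^- .$$
Here $w_2,\dots,w_{L-1}$ are new single vertices, and $w_j$ has color $t+j$. Choose $L\in\{4,\dots,9\}$ with $t+L\equiv1\pmod 3$, even for the literal $\xi$ and odd for $\neg\xi$. The last rung is then $(\xi^+,\xi^-)$ for $\xi$ and $(\xi^-,\xi^+)$ for $\neg\xi$.

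Apart from its first and last rungs, each edge of a strip contains a new vertex and so belongs to that strip alone. The edges of a clause triangle are the first rungs of its three strips. It is cyclic exactly when these three rungs have the same sign.

Let $\tau$ satisfy $\varphi$, and let $f$ select in each clause a position whose literal is true. Define an orientation $O(\tau,f)$ containing the forced arcs as follows. Direct $\xi^+\to\xi^-$ if $\xi$ is true, and $\xi^-\to\xi^+$ otherwise. The last rung of a strip is thus positive exactly when its literal is true. Make $\rho_0,\dots,\rho_{L-1}$ positive on selected strips and negative on the others. This orientation is admissible, by Lemma 5(b) and the preceding paragraph.

We show that a walk joins $\tau$ and $\tau'$ if and only if a UO-path joins $G(O(\tau,f))$ and $G(O(\tau',f'))$.

*From walks to paths.* The selection in a clause can be changed to any other true position by reversing one edge at a time. First make $\rho_{L-1},\dots,\rho_0$ positive on the new strip, in that order. Then make $\rho_0,\dots,\rho_{L-1}$ negative on the old strip, in that order. A positive rung is never followed by a negative one, and the clause triangle always has one or two positive rungs. So every orientation is admissible.

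Suppose that two satisfying assignments differ only in $\xi$. Each clause has a literal true in both, and this literal does not involve $\xi$. Select these literals. The edge $\{\xi^+,\xi^-\}$ can then be reversed. Lemma 4 turns all these reversals into a UO-path.

*From paths to walks.* Let $G'$ be a structure on a UO-path. Let $Q(G')$ be the set of assignments that make $\xi$ true whenever $\xi^+<\xi^-$ and false whenever $\xi^-<\xi^+$. By UO, this is a nonempty subcube.

Fix a clause and consider the play given by Lemma 3 for its triangle. Choose $t$ so that $\underline c_t$ comes no later than the first moves of the other two vertices. Then $\underline c_t<\overline c_{t+1}$, so the first rung of strip $t$ is on. By UO and Lemma 5(a), all its rungs are on. Hence the literal in position $t$ is true throughout $Q(G')$. So every member of $Q(G')$ satisfies $\varphi$.

By (F3), a step changes the restriction on at most one variable. Consecutive subcubes therefore contain assignments at distance at most one. The first and last subcubes are $\{\tau\}$ and $\{\tau'\}$. Thus a UO-path with $\ell$ steps yields a walk with at most $(s+1)\ell$ steps. This proves (a).

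*Long paths.* We build formulas $\varphi_k$, each with two literals $p,q$ and two satisfying assignments $\tau,\tau'$, such that:

- $\tau$ satisfies $p$, $\tau'$ satisfies $q$, and a walk joins them;
- every walk from an assignment satisfying $p$ to one satisfying $q$ has at least $2^k$ steps.

Let $\varphi_0$ have one variable $\xi$ and no clauses, with $p=\neg\xi$ and $q=\xi$. To obtain $\varphi_{k+1}$, add variables $y_1,\dots,y_4$ and the clauses
$$y_i\vee\neg y_{i+1}\ \ (i=1,2,3),\qquad y_1\vee p,\qquad \neg y_2\vee y_3\vee q,\qquad \neg y_4\vee p .$$
They say that $y=1^j0^{4-j}$ for some $j$, that $p$ holds if $j\in\{0,4\}$, and that $q$ holds if $j=2$.

The new literals are $\neg y_1$ and $y_4$. A walk between them passes through $j=0,2,4$, so it has at least $2\cdot 2^k$ steps. The new assignments are $(\tau,0000)$ and $(\tau,1111)$. To join them, set $y_1$, walk to $\tau'$, set $y_2$ and $y_3$, walk back to $\tau$, and set $y_4$.

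The formula $\varphi_k$ has $4k+1$ variables and $6k$ clauses. The reduction gives a pair with $|V|=O(k)$ that is joined by a UO-path, and every such path has at least $2^k/(4k+2)$ steps. This proves (b). ∎

## 4 Lower Bounds for Monotonic Compactification

### 4.1 Backward dominance and complete ICOs

All games in this section have two players, so all their rewritings satisfy UO by Lemma 2. Let $S_i(x)$ be the set of player $i$'s strategies that allow the information set $x$ to be reached.

We use BD in Perea's formulation [11], which [10] follows. The decision problem at $x$ starts as $S_1(x)\times S_2(x)$. A strategy of the owner of $y$ is *dominated at $y$* iff a mixed strategy strictly dominates it within the current problem at $y$. In each round, every strategy dominated at some $y$ is deleted from the problems at all $x\lesssim y$. A strategy is *eliminated* iff it is dominated somewhere in some round, so that it is deleted at the root. Otherwise it *survives*.

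An IS on $(h,d)$ is *immediate* iff $d$ consists of immediate successors of $h$. A complete ICO [10, Section 4.2] bundles immediate transformations so that simultaneous information sets move together. We need only the simplest case: one immediate IS whose mover shares no history with any other information set.

**Theorem 3 (No good compactification rule).**

*(a) Fix $\varepsilon\in(0,1/2)$. Given an explicit two-player game with payoffs in $\{0,-1,-3\}$ and $N$ strategies in total, it is NP-hard to distinguish the following cases:*

- *after some sequence of complete ICOs, at most $N^\varepsilon$ strategies survive BD;*
- *in every rewriting, BD eliminates at most $N^\varepsilon$ strategies.*

*(b) For all $n,K\ge1$ there is a two-player structure with $K+11n+3$ strategies and the following property. For every list of fewer than $2^n$ rewritings, there are payoffs under which BD eliminates at most $11n+3$ strategies in each listed rewriting, whereas at most $11n+3$ survive after a suitable sequence of $n$ complete ICOs.*

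Backward compactification depends only on the structure. Part (b) with $n=1$ therefore gives the claim about it in the Introduction.

### 4.2 The game

Fix $K\ge1$ and a formula with variables $\xi_1,\dots,\xi_n$ and clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$, for $j=1,\dots,m$, where $m\geq1$.

At the root, player 1 chooses among $*$, the $\alpha_i$ and the $\kappa_j$. Simultaneously, player 2 chooses among $*$, the $\beta_i$ and $\omega$. The other information sets are listed below. We name each strategy by its last action.

| Owner | Set | Own earlier choices | Actions |
|---|---|---|---|
| 1 | $a_i$ | $\alpha_i$ | $\mathrm{exit}_i$, in |
| 1 | $a_i'$ | $\alpha_i$, in | $\mathrm{safe}_i$, $\mathrm{bet}_i$ |
| 1 | $c_j$ | $\kappa_j$ | $\kappa_j^0,\kappa_j^1,\kappa_j^2,\kappa_j^3$ |
| 2 | $b_i$ | $\beta_i$ | $\mathrm{out}_i$, in |
| 2 | $b_i'$ | $\beta_i$, in | $\mathrm{bad}_i$, $[\xi_i]$, $[\neg\xi_i]$ |
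| 2 | $o$ | $\omega$ | $\omega_0,\dots,\omega_K$ |

After the root, moves are made one at a time:

- After $(\alpha_i,\beta_i)$ come $a_i$ and $b_i$. Then comes $a_i'$ if player 1 chose in, and then $b_i'$ if player 2 chose in.
- After $(\alpha_i,\omega)$ comes $a_i$ only.
- After $(\kappa_j,\beta_i)$ come $c_j$ and $b_i$. Then comes $b_i'$ if player 2 chose in and player 1 did not choose $\kappa_j^0$.
- After $(\kappa_j,\omega)$ come $o$ and $c_j$.

Every other choice at the root ends the game. The structure has perfect recall and depends only on $n,m,K$. It has $N=K+M$ strategies, where $M=7n+4m+3$.

The structure admits no Coalescing. The opponent's action $*$ excludes one at the root, the branch $(\alpha_i,\omega)$ excludes one at $a_i$, and the action $\kappa_1^0$ excludes one at $b_i$.

The nonzero payoffs, each to the player using the strategy, are as follows.

| Strategy | Payoff |
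|---|---|
| $\mathrm{exit}_i$ | $-1$ whenever $a_i$ is reached |
| $\mathrm{bet}_i$ | $-1$ against $\mathrm{out}_i$, $[\xi_i]$ and $[\neg\xi_i]$ |
| $\kappa_j^0$ | $-1$ whenever $c_j$ is reached |
| $\kappa_j^t$, $t\ge1$ | $-3$ against $[\ell_{jt}]$ |
| $\mathrm{bad}_i$ | $-1$ whenever $b_i$ is reached |
| $[\xi_i]$ | $-1$ whenever $b_i$ is reached, except against $\mathrm{exit}_i$ |
| $[\neg\xi_i]$ | $-1$ whenever $b_i$ is reached, except against $\mathrm{bet}_i$ |
| $\omega_k$, $k\ge1$ | $-1$ against every $\kappa_j^t$ with $t\ge1$ |

Profiles that induce the same play receive the same payoffs, so the table defines a game. By Lemma 1, the two-action sets $a_i,a_i',b_i$ are present in every rewriting.

**Lemma 6 (Where domination can occur).** *In every rewriting:*

*(a) The strategies $*$, $\mathrm{safe}_i$, $\mathrm{out}_i$, $\omega_0$ and $\kappa_j^t$ with $t\ge1$ survive.*

*(b) The strategy $\mathrm{exit}_i$ can be dominated only at $a_i$, and $\mathrm{bet}_i$ only at $a_i'$. The strategies $\mathrm{bad}_i$, $[\xi_i]$ and $[\neg\xi_i]$ can be dominated only at $b_i$. The strategy $\kappa_j^0$ can be dominated only at pieces of $c_j$, and $\omega_k$ only at pieces of $o$.*

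*Proof.* Let $x'$ be a piece of $x$. Since $Z(x')$ is a union of cells of $x$, the opponent's strategies allowing $x'$ are exactly those allowing $x$. The owner's strategies allowing $x'$ are among those allowing $x$.

In each row below, the listed strategies are best replies to the witness among the owner's strategies allowing $x$. The witness allows $x$ and appears in (a).

| $x$ | Strategies | Witness |
|---|---|---|
| either root set | all | $*$ |
| $a_i$ | $\mathrm{safe}_i$, $\mathrm{bet}_i$ | $\omega_0$ |
| $a_i'$ | $\mathrm{safe}_i$ | $\mathrm{out}_i$ |
| $c_j$ | $\kappa_j^1,\kappa_j^2,\kappa_j^3$ | $\omega_0$ |
| $b_i$ | $\mathrm{out}_i$ | $\mathrm{safe}_i$ |
| $b_i'$ | $\mathrm{bad}_i,[\xi_i],[\neg\xi_i]$ | $\mathrm{safe}_i$ |
| $o$ | $\omega_0$ | $\kappa_1^1$ |

Suppose that no strategy in (a) has been dominated before a given round. Then all witnesses are present, so in that round no listed strategy is dominated at a piece of the corresponding $x$. Each strategy in (a) is listed at every own information set it allows. Induction gives (a), and the table then gives (b). ∎

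### 4.3 Rewritings as truth assignments

A rewriting *grants* the literal $\xi_i$ iff $b_i\lesssim a_i$ holds in it. It grants $\neg\xi_i$ iff $a_i'\lesssim b_i$ holds in it.

**Lemma 7 (Elimination requires a satisfying assignment).** *No rewriting grants both $\xi_i$ and $\neg\xi_i$. If BD eliminates some $\omega_k$ in a rewriting, that rewriting grants a literal of every clause.*

*Proof.* Since $Z(a_i')\subsetneq Z(a_i)$, perfect recall puts $a_i$ strictly before $a_i'$ on every play through $a_i'$. Thus $a_i'\lesssim b_i$ implies $a_i<b_i$. By Lemma 2, this excludes $b_i\lesssim a_i$.

For the second assertion we use Lemma 6 repeatedly. Zero is the highest payoff, so a strategy cannot be dominated while an opposing strategy against which it earns zero is present.

Suppose that $\omega_k$ is eliminated. It earns zero against every $\kappa_j^0$, so every $\kappa_j^0$ is eliminated. Fix $j$ and consider the belief that draws $[\ell_{jt}]$ with $t$ uniform in $\{1,2,3\}$. Against it, $\kappa_j^0$ earns $-1$ and every other $\kappa_j^t$ earns at most $-1$. So $\kappa_j^0$ cannot be dominated while these strategies are all present, and some $[\ell_{jt}]$ is eliminated. We show that $\ell_{jt}$ is granted.

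If $[\xi_i]$ is eliminated, then $\mathrm{exit}_i$ has been deleted at $b_i$. It can be dominated only at $a_i$, so $b_i\lesssim a_i$.

If $[\neg\xi_i]$ is eliminated, then $\mathrm{bet}_i$ has been dominated, necessarily at $a_i'$. It earns zero against $\mathrm{bad}_i$, which must therefore have been deleted at $a_i'$. Since $\mathrm{bad}_i$ can be dominated only at $b_i$, we get $a_i'\lesssim b_i$. ∎

**Lemma 8 (A satisfying assignment suffices).** *If the formula is satisfiable, then after some sequence of $n$ complete ICOs, BD eliminates $\omega_1,\dots,\omega_K$.*

*Proof.* Fix a satisfying assignment, and apply one immediate IS in each branch $(\alpha_i,\beta_i)$. If $\xi_i$ is true, move $b_i$ up to the history $(\alpha_i,\beta_i)$, so that $a_i\sim b_i$. If $\xi_i$ is false, move $a_i'$ up to the history following player 1's action in, so that $a_i'\sim b_i$. Just before its IS, each mover shares no history with another information set. Each IS is thus a complete ICO.

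In the first round, $\mathrm{safe}_i$ dominates $\mathrm{exit}_i$ at $a_i$, and $\mathrm{out}_i$ dominates $\mathrm{bad}_i$ at $b_i$. By Lemma 6, each strategy named below stays in the stated problem until it is dominated there, and the dominating strategies are never deleted.

If $\xi_i$ is true, $\mathrm{exit}_i$ is deleted at $b_i$. Then $\mathrm{out}_i$ dominates $[\xi_i]$ there.

If $\xi_i$ is false, $\mathrm{bad}_i$ is deleted at $a_i'$. Then $\mathrm{safe}_i$ dominates $\mathrm{bet}_i$ at $a_i'$, so $\mathrm{bet}_i$ is deleted at $b_i$. Then $\mathrm{out}_i$ dominates $[\neg\xi_i]$ there.

Since $c_j<b_i$, the strategies of all true literals are deleted at $c_j$. If $\ell_{jt}$ is true, $\kappa_j^t$ then dominates $\kappa_j^0$ at $c_j$. Since $o<c_j$, all the $\kappa_j^0$ are deleted at $o$. There $\omega_0$ now dominates $\omega_1,\dots,\omega_K$. ∎

*Proof of Theorem 3.* For (a), take $K=M^{\lceil1/\varepsilon\rceil}$. The game has polynomial size, and $M\le N^\varepsilon$. A satisfiable formula gives the first case by Lemma 8. An unsatisfiable formula gives the second by Lemma 7.

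For (b), take $m=n$, so that $M=11n+3$. By Lemma 7, a rewriting grants all true literals of at most one assignment. Given fewer than $2^n$ rewritings, choose an assignment for which none of them does so. Let clause $i$ consist of three copies of its true literal on $\xi_i$, and use the corresponding payoffs. By Lemma 7, no $\omega_k$ is eliminated in a listed rewriting. Lemma 8 supplies the required complete ICOs. ∎

## 5 Discussion

### 5.1 Sharpness of the bounds

Three players are necessary in Theorems 1 and 2. With two, Lemma 2 makes every path a UO-path, so the theorem of [1] applies unchanged. The order $n^2$ in Theorem 1 is also optimal, since $n$ information sets form fewer than $n^2/2$ pairs.

The games in Theorem 3(a) have polynomially many strategies, so BD can be computed in any given rewriting by linear programming. Hence, unless P = NP, no polynomial-time algorithm finds a rewriting that eliminates within a factor $N^{1-\delta}$ of the largest possible number of strategies, for any fixed $\delta>0$. This remains true if the algorithm may use every transformation and is compared only with sequences of complete ICOs. There is no conflict with Liu's monotonicity theorem: taking one complete ICO may rule out a far more valuable one.

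We do not know whether Theorem 2(a) holds when each player acts at most twice on a play.

### 5.2 The equal-length property

A *von Neumann structure* is one in which all histories in an information set have the same length. Section 5.2 of [10] states, without proof, that equivalent von Neumann structures are connected within that class by certain composites of Coalescings and ISs, and their inverses. A small example shows that this also fails.

Take players $0,\dots,5$, each with one two-action information set. Player 0 chooses left or right. After left, players 1, 2 and 3 all act. After right, player 4 acts, then player 5 acts if 4 chose action 1, and then player 3 acts if 5 chose action 1.

By the argument of Lemma 3, in every rewriting player 0 acts alone first, and player 3 acts at length 3 on the right. Equal length then forces players 1 and 2 to act at lengths 1 and 2 on the left, in one order or the other. These are the only two von Neumann structures in the class, and they are not isomorphic, since isomorphisms keep the players' names. Passing from either to the other delays a move, which no composite of Coalescings and ISs can do.
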